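# NONPARAMETRIC FUNCTION RECOVERY FROM QUALITATIVE DATA: A DIMENSION-FREE COMPARISON WITH GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A function with values in $[0,1]$ is observed through yes/no comparisons with recorded, independent, uniform thresholds. Such an answer is shown to be worth one Gaussian measurement whose standard deviation is recorded and uniform on $[0,1]$. More precisely, the minimax mean square risks of the two experiments agree up to absolute constants for every design, every Hilbert ball of functions and every bounded linear target with values in a Hilbert space. For balls in spaces of type 2, the constants depend only on the type 2 constant. For deterministic or i.i.d. designs the order of the risk is also given by an extremal problem with two information constraints, one for single design points and one for pairs. The second constraint cannot be omitted. Applications are given to periodic ellipsoids and Poisson hyperplane tessellations.

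2020 Mathematics Subject Classification: 62G05, 62C20, 60D05.
Keywords: qualitative observations, minimax risk, uniform errors, van Trees inequality.

## 1. Introduction

The purpose of this paper is to determine how much information about a function is carried by yes/no answers. The observation scheme is that of Rafajłowicz [11]. An unknown function $G\colon D\to[0,1]$ is tested at points $X_1,\dots,X_n$ against random levels $W_i$, and the answers are

$$Z_i=\mathbf 1\{W_i\le G(X_i)\}. \tag{1}$$

The kernel smoother of [11] discards the levels. For twice continuously differentiable functions on an interval, its rate is $n^{-2/5}$ up to an iterated logarithm. When the levels are retained, the model is nonregular, and Fisher information no longer describes the attainable accuracy.

We compare (1) with the Gaussian regression

$$Y_i=G(X_i)+U_i\gamma_i, \tag{2}$$

in which $(X_i,U_i,Y_i)$ are observed. The $U_i$ are uniform on $[0,1]$, the $\gamma_i$ are standard normal, and all are independent of each other and of the design. The main result, Theorem 5, says that under the following assumptions (1) and (2) have minimax risks of the same order, with no logarithmic loss.

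**Assumptions.**

G1) $G=1/2+g$, where $g$ belongs to the unit ball $F$ of a normed space $B$ of real measurable functions on $D$, and $\sup_D|f|\le\|f\|/2$ for $f\in B$.

G2) $B$ has type 2 with constant $t_B\ge1$, i.e., $E\|\sum\gamma_jg_j\|^2\le t_B^2\sum\|g_j\|^2$ for all finite families in $B$.

G3) The design $(X_1,\dots,X_n)$, $n\ge2$, has an arbitrary known law. The levels $W_i$ are i.i.d., uniform on $[0,1]$ and independent of the design. The data are $(X_i,W_i,Z_i)$, $i\le n$.

G4) The target is $Tg$, where $T$ is a bounded linear map from $B$ into a real separable Hilbert space.

Assumption G2) holds with $t_B=1$ in Hilbert spaces. It also holds in Sobolev spaces $W_p^s$ with $2\le p<\infty$, but not in Hölder spaces. We put

$$r_n^2=\inf_{\hat T}\sup_{g\in F}E\|\hat T-Tg\|^2,$$

and write $r_n^{\rm Gauss}$ for the analogue of $r_n$ in model (2). A design is called *simple* if it is deterministic or i.i.d. The letters $c,C$ denote positive absolute constants. Symmetric matrices are compared as quadratic forms.

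Most of the work concerns Bayes risks. Let $k\colon D\to\mathbb R^m$ be bounded and measurable, and let $g=\langle\theta,k\rangle$. Here $\theta$ is a random vector independent of the design and the levels, with a nonsingular covariance matrix $\Sigma$ and with $\sup_x|\langle\theta,k(x)\rangle|\le1/2$. We call this the *Bayes model*. Let $R(\theta)$ be the mean square error matrix of the posterior mean under (1), and put

$$H=\sum_{i=1}^n U_i^{-2}\,k(X_i)k(X_i)^T .$$

We prove that

$$E(J+\pi^2H)^{-1}\le R(\theta)\le C\,E(\Sigma^{-1}+H)^{-1}. \tag{3}$$

The lower bound requires a sufficiently smooth prior density, with Fisher information matrix $J$. The upper bound requires no smoothness.

**Motivations.** In destructive testing, the example of [11], each answer costs a specimen. One would like to know how many specimens are needed to recover the strength curve, its value at a point, or its integral. For Gaussian noise such questions have general answers [3], [4]. For (1), the two-point Hellinger modulus of [3] can be wrong by a power of $n$: under a uniform design it gives $1/n$ for the integral, whatever the smoothness.

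The closest published results concern particular classes or designs. Korostelev and Tsybakov [7] treat Hölder boundaries of order $s$. For the area under such a curve they obtain the rate $n^{-(s+1/2)/(s+1)}$ up to a logarithm. Gayraud [5] attains this rate exactly for density supports. Reiß and Selk [12] attain it for weighted integrals with one-sided errors and $s\le1$. For linear models with uniform errors, Powell and Whitehouse [10] and Yi and Neykov [15] give bounds under distributional assumptions on the design. We know of no published result that determines the risk up to absolute constants for arbitrary designs and ellipsoids.

Our constants are not optimized. The minimax estimators are obtained by an existence argument, and no claim is made about their computation.

## 2. Estimation method and its justification

**Two information matrices.** Let the design be simple, and let $P_i$ be the law of $X_i$. Write $\sigma=|k|$ and $u=k/\sigma$, ignoring points where $k=0$. Let $\nu$ be the image under $u$ of the measure $\sigma\sum_iP_i$.

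For unit vectors, let $u\ominus u'$ be the shorter of $u-u'$ and $u+u'$. Put $d=d(u,u')=|u\ominus u'|$ and $L=\log_+(1/d)$. The function $d$ is a pseudometric. Define

$$M_1=\int uu^T\,\nu(du),\qquad M_2=\iint(u\ominus u')(u\ominus u')^T\,L\;\nu(du)\nu(du'), \tag{4}$$

where the second integrand is zero if $d=0$. Since $d\le1$ implies $|\langle u,u'\rangle|\ge1/2$,

$$\nu\{u'\colon d(u,u')\le1\}\le4\|M_1\|. \tag{5}$$

We call $k$ *hidden* if $|k|\le1/2$, $M_1\le I$ and $M_2\le I$. Dividing $k$ by a positive constant divides $M_1$ by that constant and $M_2$ by its square.

The condition $M_1\le I$ is an inequality form of the $\ell_1$ position of Lewis [9], [2]. For $m=1$ we have $M_2=0$, and the condition reduces to the two-point constraint $\sum_iE|k(X_i)|\le1$.

Our first goal is to show that the Bayes error is dominated by a hidden field.

**Regularization of the prior.** Put $V_i=W_i-1/2$. As $|g|\le1/2$, the truth of $w\le g(X_i)$ is known for every $w\in V_i+\mathbb Z$. The largest $w$ for which it holds is uniform on $[g(X_i)-1,g(X_i)]$, and it determines $(W_i,Z_i)$. Thus (1) is regression with uniform errors, as in subtractive dithering [13]. In particular, $R(\theta+\theta')\ge R(\theta)$ for independent summands, because $\theta'$ can be revealed and subtracted.

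Let $A$ be a uniformly random subset of $\{1,\dots,n\}$, independent of everything else. Let $\hat\theta_A$ be the posterior mean based on the observations in $A$, and let $R_{1/2}(\theta)$ be its error matrix, averaged over $A$. Then

$$R(\theta/2)=R_{1/2}(\theta)/4 .$$

Indeed, the answers for $\theta/2$ compare $\langle\theta,k(X_i)\rangle$ with $2V_i$. With probability $1/2$ this level is uniform on $[-1/2,1/2]$, and otherwise it is uninformative.

Take independent copies $\theta_j$ of $\theta$, and set $\theta_*=\sum_{j\ge1}2^{-j}\theta_j$ and $R_*=R(\theta_*)$. The vector $\theta_*$ is the sum of independent copies of $\theta/2$ and $\theta_*/2$. Therefore

$$R(\theta)\le R_{1/2}(\theta)\le4R_*,\qquad R_{1/2}(\theta_*)\le4R_*,\qquad R_*\le\Sigma. \tag{6}$$

The matrix $R_*$ is nonsingular, since $A$ is empty with positive probability.

Until Theorem 1, write $\theta$ for $R_*^{-1/2}\theta_*$ and $k$ for $R_*^{1/2}k$. Then $\sigma\le1/2$, and the error $\xi=\theta-\hat\theta_A$ satisfies $E\xi\xi^T\le4I$. Moreover, for $|v|=1$, no estimator of $\langle\theta,v\rangle$ has mean square error below 1.

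**Estimation method.** We correct $\hat\theta_A$ using the observations outside $A$. Counting disagreements with a pilot estimate is a known device [7], [5], [12]. We also count disagreements between pairs of answers.

For $i\notin A$ write $\sigma_i=\sigma(X_i)$, $u_i=u(X_i)$ and

$$\eta_i=\langle\xi,u_i\rangle,\qquad \Lambda_i=\sigma_i^{-1}\big(V_i+\mathbb Z-\langle\hat\theta_A,k(X_i)\rangle\big).$$

The indicators $\mathbf 1\{w\le\eta_i\}$, $w\in\Lambda_i$, are observed. Let $\mathcal G$ be generated by $\theta$, $A$ and the data in $A$. Given $\mathcal G$, the pairs $(X_i,\Lambda_i)$, $i\notin A$, are independent. Given also $X_i$, the set $\Lambda_i$ is a uniformly shifted lattice with spacing $1/\sigma_i\ge2$. The number of its points in an interval of length $\ell$ has mean $\sigma_i\ell$ and second moment at most $\sigma_i\ell+\sigma_i^2\ell^2$.

The following argument is used twice. Let $a$ range over the indices, or over ordered pairs of distinct indices. Let $N_a\ge0$ be deterministic matrices, and let $v$ be a unit eigenvector of $\sum N_a$ for its largest eigenvalue $\mu>0$. Suppose that statistics $f_a$, defined for $a$ outside $A$, satisfy

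$$E(f_a\mid\mathcal G)=\langle N_av,\xi\rangle,\qquad E\operatorname{var}\Big(\sum_{a\text{ outside }A}f_a\Bigm|\mathcal G\Big)\le C\mu. \tag{7}$$

Average $\sum_{a\text{ outside }A}(f_a+\langle N_av,\hat\theta_A\rangle)$ over all sets $A$. By Jensen's inequality, the result estimates $p\mu\langle v,\theta\rangle$ with mean square error at most $C\mu$, where $p=1/2$ for indices and $p=1/4$ for pairs. Hence $p^2\mu^2\le C\mu$, and $\mu$ is bounded by an absolute constant.

*Single answers.* Take $N_i=\int\sigma uu^TdP_i$ and

$$f_i=\langle u_i,v\rangle\sum_{w\in\Lambda_i}\big(\mathbf 1\{w\le\eta_i\}-\mathbf 1\{w\le0\}\big).$$

The conditional mean is as in (7). The second moment is at most $\int\langle u,v\rangle^2(2\sigma+4\sigma^2)\,dP_i\le4v^TN_iv$. Thus (7) holds, and $M_1\le16I$.

*Pairs of answers.* For each pair, change the signs of $u_j,\eta_j,\Lambda_j$ if necessary, so that $u_i\ominus u_j=u_i-u_j$. Let $\psi(r)=\mathbf 1\{d<|r|<1\}/(2|r|)$, where $d=d(u_i,u_j)$. Then $\int\psi=L$. Put

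$$f_{ij}=\langle u_i-u_j,v\rangle\sum_{w\in\Lambda_i,\ w'\in\Lambda_j}\psi(w-w')\big(\mathbf 1\{w\le\eta_i\}-\mathbf 1\{w'\le\eta_j\}\big),$$

with $f_{ij}=0$ if $d=0$. Almost surely $f_{ij}=f_{ji}$.

Write $\Delta=\eta_i-\eta_j$. The mean of the double sum over both lattice shifts is

$$\sigma_i\sigma_j\int\psi(r)(\Delta-r)\,dr=\sigma_i\sigma_jL\Delta .$$

So the first part of (7) holds with $N_{ij}=\iint\sigma\sigma'(u\ominus u')(u\ominus u')^TL\,dP_i\,dP_j$. For a deterministic design $N_{ii}=0$, and for an i.i.d. design all $N_{ij}$ coincide. In both cases $M_2\le2\sum_{i\ne j}N_{ij}$.

Hoeffding's decomposition bounds the expected conditional variance by

$$2\sum_{i\ne j}Ef_{ij}^2+4\sum_iE\Big(\sum_{j\ne i}\big|E(f_{ij}\mid\mathcal G,X_i,\Lambda_i)\big|\Big)^2, \tag{8}$$

where terms with an index in $A$ are set to zero. For fixed design points, $E\Delta^2\le4d^2$. Hence $E(\Delta-r)^2\le9r^2$ on the support of $\psi$.

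Each $w$ has at most one $w'$ at distance less than 1. The values of $w$ giving nonzero terms lie in an interval of length $|\Delta|+2$. So there are at most $|\Delta|+2$ nonzero terms. By the Cauchy–Schwarz inequality, the second moment of the double sum is at most

$$\sigma_i\sigma_j\int\psi(r)^2E\big[(|\Delta|+2)|\Delta-r|\big]dr\le6\sigma_i\sigma_jL .$$

The first term of (8) is therefore at most $12\mu$.

The mean of the double sum over $\Lambda_j$ alone is

$$\sigma_j\int\psi(r)\sum_{w\in\Lambda_i}\big(\mathbf 1\{w\le\eta_i\}-\mathbf 1\{w\le\eta_j+r\}\big)dr .$$

Up to sign, the inner sum counts lattice points in an interval of length $|\Delta-r|$. Its second moment is at most $8\sigma_i|r|$. Since $\int\psi=L$ and $\int|r|\psi\le1$, Minkowski's inequality bounds the $L_2$ norm of the last display by $\sigma_j\sqrt{8\sigma_iL}$. A second use of Minkowski's inequality, followed by the Cauchy–Schwarz inequality and (5), bounds the second term of (8) by

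$$32\int\Big(\int|\langle u\ominus u',v\rangle|\sqrt L\;\nu(du')\Big)^2\nu(du)\le C\,v^TM_2v\le C\mu .$$

Thus (7) holds, and $M_2\le CI$. In the original coordinates, we have proved the following.

**Theorem 1.** *In the Bayes model with a simple design, the positive definite matrix $R_*=R(\theta_*)$ satisfies $R(\theta)\le4R_*$ and $R_*\le\Sigma$. The function $R_*^{1/2}k/C_0$ is hidden, where $C_0\ge1$ is an absolute constant.*

**An information inequality.** The lower bound in (3) uses the weighted form of the van Trees argument [1], [6]. The weight is a vector field tangent to the discontinuities of the likelihood. It is built from the Hessian of a logarithmic barrier, as in Dikin's interior point method.

Suppose that $\theta$ has a compactly supported density $p$ with $\sqrt p$ Lipschitz. Put $J=E\,\nabla\log p\,(\nabla\log p)^T$. Condition on the design, write $k_i=k(X_i)$, and omit indices with $k_i=0$. Modulo $\pi$, the angles $\phi_i=\pi(V_i-\langle\theta,k_i\rangle)$ are i.i.d. uniform and independent of $\theta$. For fixed $v$ define

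$$S=\Big(J+\sum_i\frac{\pi^2k_ik_i^T}{\sin^2\phi_i}\Big)^{-1},\qquad b=Sv .$$

Let $S_i$ be the same inverse without the $i$-th term, and set $\alpha_i=\pi^2k_i^TS_ik_i$ and $x_i=k_i^TS_iv$. The rank-one inversion formula gives

$$S=S_i-\frac{\pi^2S_ik_ik_i^TS_i}{\sin^2\phi_i+\alpha_i},\qquad k_i^Tb=\frac{x_i\sin^2\phi_i}{\sin^2\phi_i+\alpha_i}. \tag{9}$$

Differentiation in $\theta$ gives

$$\operatorname{div}b=\sum_iD_i,\qquad D_i=-\frac{2\pi\alpha_ix_i\sin\phi_i\cos\phi_i}{(\sin^2\phi_i+\alpha_i)^2}.$$

For a uniform angle, the substitution $t=\tan\phi$ yields

$$E\frac{\sin^2\phi}{(\sin^2\phi+\alpha)^2}=\frac1{2\alpha^{1/2}(1+\alpha)^{3/2}},\qquad E\frac{\sin^2\phi\cos^2\phi}{(\sin^2\phi+\alpha)^4}=\frac{1+2\alpha}{16\,\alpha^{5/2}(1+\alpha)^{5/2}} .$$

Hence $ED_i^2\le E[\pi^2(k_i^Tb)^2/\sin^2\phi_i]$. The variables $D_i$ are orthogonal, since $D_i$ is odd in $\phi_i$ and even in the other angles. Also, $\nabla\log p$ is centred and independent of the angles modulo $\pi$. So $\zeta=\operatorname{div}b+\langle b,\nabla\log p\rangle$ satisfies

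$$E\zeta^2\le E\,b^TS^{-1}b=E\,v^TSv. \tag{10}$$

Now fix the levels. Almost surely, the hyperplanes on which the $\sin\phi_i$ vanish are distinct. They divide the parameter space into cells, and the posterior mean $\hat\theta$ is constant on each cell. By (9), $b$ is bounded, extends smoothly to the relative interior of each facet, and is tangent to it. By (10), $\operatorname{div}(pb)=p\zeta$ is integrable for almost all levels.

The divergence theorem therefore applies on each cell with no boundary term. Faces of codimension two can be removed by cutoffs whose gradients tend to zero in $L_1$. Summing over the cells and averaging over the levels, we get

$$E\big[\langle\hat\theta-\theta,v\rangle\zeta\big]=E\,v^TSv .$$

With (10) and the Cauchy–Schwarz inequality, this gives $R(\theta)\ge ES$. Finally, $|\sin\phi_i|$ is distributed as $\sin(\pi U_i/2)\ge U_i$. We have obtained the next result.

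**Theorem 2.** *In the Bayes model with any design, let the prior density have compact support and a Lipschitz square root. Then $R(\theta)\ge E(J+\pi^2H)^{-1}$.*

## 3. Comparison with Gaussian regression and the convergence rate

It remains to show that Gaussian observations cannot reveal a hidden field. This is the main step, since (4) restricts only single points and pairs, while $(I+H)^{-1}$ involves interactions of all orders. We treat a Poisson sample first.

**Mecke's formula.** For a Poisson process $\mathcal N$ with diffuse $\sigma$-finite intensity $\lambda$, and for measurable $f\ge0$,

$$E\sum_{z\in\mathcal N}f(z,\mathcal N\setminus\{z\})=\int Ef(z,\mathcal N)\,\lambda(dz).$$

The same holds for ordered pairs of distinct points, with $\lambda\otimes\lambda$ (see [8], Chapter 4).

**The Poisson problem.** Let $\nu$ be a finite measure on the unit sphere with $M_1,M_2\le I$. Let $(u_i,s_i)$, $s_i>0$, be a Poisson process of intensity $\tau\,\nu(du)\,ds$. Put

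$$K=\sum_is_i^{-2}u_iu_i^T,\qquad S=(I+K)^{-1}.$$

Multiplying $\tau$ by $\kappa$ has the same effect in law as multiplying $K$ by $\kappa^2$. We write $S_i$ and $S_{ij}$ for $S$ with the indicated points deleted.

For a unit vector $v$,

$$v^TSv=\min_{(z_i)}\Big\{\Big|v-\sum z_iu_i\Big|^2+\sum z_i^2s_i^2\Big\}. \tag{11}$$

The minimum is attained at $c_i=u_i^TSv/s_i^2$. Put

$$h_i=\langle u_i,v\rangle,\quad a_i=u_i^TS_iu_i,\quad x_i=u_i^TS_iv,\quad \ell_i^2=s_i^2+a_i,\quad y_i=\frac{h_i^2}{1+s_i^2}.$$

Then $c_i=x_i/\ell_i^2$ and $\sum h_ic_i=1-v^TSv$. Define

$$\delta=E(1-v^TSv),\qquad \delta_1=E\sum y_i=\tfrac{\pi}{2}\tau\,v^TM_1v .$$

Since $\int_0^\infty(s^2+a)^{-1}ds=2\int_0^\infty s^2(s^2+a)^{-2}ds$, Mecke's formula gives

$$E\sum c_i^2\ell_i^2=2E\sum c_i^2s_i^2=2E\,v^T(S-S^2)v\le2\delta. \tag{12}$$

We shall find an absolute constant $\tau_0\in(0,1/6]$ such that, for $\tau\le\tau_0$,

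$$\delta\le\delta_1+\tau^{5/4}\quad\text{for all unit }v. \tag{13}$$

First, (13) holds for all $\tau$ below a bound depending on $\nu$. To see this, split $K=K'+K''$ according to whether $s_i\le\tau^{-1/3}$. With $S'=(I+K')^{-1}$ we have $S'-S\le S'K''S'$, and the mean of the right-hand side is at most $\tau^{4/3}I$. If $K'$ has at most one term, then $1-v^TS'v\le\sum y_i$. It has two or more terms with probability at most $|\nu|^2\tau^{4/3}$, where $|\nu|$ is the total mass. Thus $\delta-\delta_1\le(1+|\nu|^2)\tau^{4/3}$.

Suppose now that (13) holds at all intensities up to some $\tau\le1$. In particular $\delta\le3\tau$, and likewise at the smaller intensities. We shall deduce that

$$\delta\le\delta_1+C\tau^{3/2}. \tag{14}$$

As $\delta-\delta_1$ is jointly continuous in $(\tau,v)$, this proves (13) up to any $\tau_0\le1/6$ with $C\tau_0^{1/4}<1$.

*Step 1. A small variance is usually caused by one point.* Fix a unit vector $u$ and write $a=u^TSu$. For $\kappa\le1$ we have $(I+\kappa^2K)^{-1}\le S/\kappa^2$. Taking $\kappa=2t$ and using Markov's inequality at intensity $\kappa\tau$, we get

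$$P(a\le t^2)\le8\tau t,\qquad 0<t\le1/2. \tag{15}$$

Next insert $z_i=h_i/(1+s_i^2)$ in (11). The resulting value has mean $1-\delta_1+(\pi\tau/2)^2|M_1v|^2$. It exceeds the minimum by at least

$$\Big|\sum(c_i-z_i)u_i\Big|^2\ge\Big(1-v^TSv-\sum y_i\Big)^2 .$$

Moreover, $(\sum y_i-\max y_i)^2\le\sum_{i\ne j}y_iy_j$, and the last sum has mean $\delta_1^2$. Consequently (13) implies

$$E\big(1-v^TSv-\max y_i\big)^2\le C\tau^{5/4}. \tag{16}$$

Let $\rho=t^{1/30}\le1/2$ and $\kappa=t/\rho$. Apply (16) at intensity $\kappa\tau$, with $v=u$. If $a\le t^2$, then $u^T(I+\kappa^2K)^{-1}u\le\rho^2$. By Chebyshev's inequality, outside an event of probability at most

$$C(\kappa\tau)^{5/4}\rho^{-4}\le C\tau t^{43/40},$$

the inequality $a\le t^2$ therefore implies $\langle u_j,u\rangle^2/(1+s_j^2/\kappa^2)\ge1-2\rho^2$ for some $j$. Such a point satisfies

$$d(u,u_j)\le2t^{1/30},\qquad s_j\le2t. \tag{17}$$

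*Step 2. Twins.* Put $\alpha=1/100$. Call two points $i,j$ with $s_i<s_j$ *twins* if

$$d(u_i,u_j)\le s_j^\alpha\qquad\text{and}\qquad u_i^TS_{ij}u_i>5s_j^\alpha. \tag{18}$$

These conditions force $s_j<1$.

A point has at most one twin. Suppose that two twin pairs overlap, and let $(i,j)$ be the one with the larger maximal $s$. The remaining point $l$ has $s_l\le s_j$ and $d(u_l,u_i)\le2s_j^\alpha$. Using only this point in (11), we obtain $u_i^TS_{ij}u_i\le4s_j^{2\alpha}+s_j^2\le5s_j^\alpha$. This contradicts (18).

Add a point $(u,s)$ to the process, and let $\mathcal E_s$ be the event that it has no twin. The quantity $a$ is still computed before the addition. We claim that, for an absolute constant $t_0>0$,

$$P(a\le t^2,\ \mathcal E_s)\le C\tau t^{1+\alpha/2}\qquad\text{if } t^2\le s\le t\le t_0. \tag{19}$$

By Step 1, we may assume that some $j$ satisfies (17). Then $\max(s,s_j)\in[t^2,2t]$. Since $2t^{1/30}\le t^{2\alpha}$ for small $t$, the first condition in (18) holds for the new point and $j$. On $\mathcal E_s$ the second condition must fail, and hence

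$$(u^TS_ju)^{1/2}\le\sqrt5\,(2t)^{\alpha/2}+2t^{1/30}\le5t^{\alpha/2}.$$

By Mecke's formula, (5) and (15), the expected number of points $j$ with this property and with (17) is at most $8\tau t\cdot40\tau t^{\alpha/2}$. This proves (19).

It follows that

$$\int_0^\infty E\Big[\frac{(1-a)^2}{s^2+a}\,\mathbf 1_{\mathcal E_s}\Big]ds\le C\tau. \tag{20}$$

Indeed, the region $s^2+a>t_0^2$ contributes at most $CE(1-a)\le C\tau$. For $t=2^{-l}t_0$, consider the region $t^2/4<s^2+a\le t^2$. Use (15) for $s<t^2$ and (19) for $t^2\le s\le t$. Its contribution is at most $C\tau t^{-2}(t^3+t^{2+\alpha/2})$, and these bounds are summable over $l\ge0$.

*Step 3. The main term and the points without twins.* Put $c_i'=x_i/(1+s_i^2)$. Since $0\le I-ES\le3\tau I$,

$$E\sum h_ic_i'=\tfrac\pi2\tau\,\langle M_1v,(ES)v\rangle\le\delta_1+C\tau^2 .$$

It remains to bound $E\sum h_i(c_i-c_i')$. We have $|c_i-c_i'|\le|c_i|(1-a_i)$. By the Cauchy–Schwarz inequality, (12) and (20), the points without twins contribute at most

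$$\Big(E\sum_{i\text{ without twin}}\frac{h_i^2(1-a_i)^2}{\ell_i^2}\Big)^{1/2}(6\tau)^{1/2}\le C\tau^{3/2}.$$

For the points with twins, Mecke's formula and (5) give $E\sum h_i^2\le4\tau^2$. Since $|c_i'|\le|c_i|\ell_i$, their terms $h_ic_i'$ also contribute at most $C\tau^{3/2}$ in absolute value.

*Step 4. Cancellation between twins.* Let $i,j$ be twins, with $s_i<s_j$. Changing the sign of $u_j$ affects neither $S$ nor $h_jc_j$, so assume $u_i\ominus u_j=u_i-u_j$. Put

$$a'=u_i^TS_{ij}u_i,\qquad \beta=\frac{u_i^TS_{ij}u_j}{a'+s_i^2},\qquad \tilde c_i=\frac{u_i^TS_{ij}v}{a'+s_i^2}.$$

Thus $\tilde c_i$ is the value of $c_i$ after $j$ is deleted. Multiplying the identity $Sv=S_{ij}(v-c_iu_i-c_ju_j)$ by $u_i^T$ gives $c_i=\tilde c_i-\beta c_j$. Therefore

$$h_ic_i+h_jc_j=h_i\tilde c_i+(h_j-\beta h_i)c_j. \tag{21}$$

By (18),

$$|1-\beta|\le s_i^2/a'+d(u_i,u_j)/\sqrt{a'}\le s_j^{\alpha/2}.$$

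Apply Mecke's formula for pairs and integrate $s_i$ over $(0,s_j)$. Using $M_2\le I$, $M_1\le I$ and (5), we find

$$E\sum_{\rm twins}\frac{(h_j-\beta h_i)^2}{s_j^2}\le2\tau^2\iint\!\int_0^1\mathbf 1\{d\le s^\alpha\}\big(\langle u\ominus u',v\rangle^2+s^\alpha\langle u,v\rangle^2\big)\frac{ds}s\,\nu(du)\nu(du')\le\frac{10\tau^2}\alpha .$$

Each $j$ occurs in at most one pair, and $s_j\le\ell_j$. So (12) shows that the last terms in (21) contribute at most $C\tau^{3/2}$.

For the first terms, apply Mecke's formula to $j$ alone. A new point $(u',s')$ can become the twin of $i$ with $s'>s_i$ only if $d(u_i,u')\le1$ and $s'\le a_i$. This set has intensity at most $4\tau a_i$. Hence

$$E\sum_{\rm twins}|h_i\tilde c_i|\le4\tau E\sum|h_ic_i|a_i\le4\tau\Big(E\sum\frac{h_i^2a_i^2}{\ell_i^2}\Big)^{1/2}(6\tau)^{1/2}\le C\tau^2 .$$

This proves (14), and with it (13). In particular, $ES\ge I/2$ at intensity $\tau_0$.

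**Return to $n$ observations.** Let $k$ be hidden. For each $i$ take an independent Poisson process on $D\times(0,\infty)$ with intensity $P_i(dx)\,ds$. Let $K$ be the sum of $k(x)k(x)^T/s^2$ over the points of all these processes. The map $(x,s)\mapsto(u(x),s/\sigma(x))$ shows that $K$ is the matrix studied above, with $\tau=1$.

Let $(X_i^0,s_i^0)$ be the lowest point of the $i$-th process, and take further independent variables $X_i'\sim P_i$. Set $U_i=1-e^{-s_i^0}$. Set $X_i=X_i^0$ if $s_i^0\le1$, and $X_i=X_i'$ otherwise. The pairs $(X_i,U_i)$ have the required law, and $U_i\ge\min(s_i^0,1)/2$. Therefore

$$H\le4K+4\sum_ik(X_i')k(X_i')^T .$$

The last sum is independent of $K$ and has mean at most $M_1/2$. Convexity of matrix inversion gives

$$E(I+\tau_0^2H/4)^{-1}\ge E\big(\tfrac32I+\tau_0^2K\big)^{-1}\ge I/3 .$$

This yields the following theorem, with $c=\tau_0^2/12$.

**Theorem 3.** *If the design is simple and $k$ is hidden, then $E(I+H)^{-1}\ge cI$.*

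**Bayes risk.** Apply Theorem 3 to the hidden function of Theorem 1. We get $E(R_*^{-1}+H/C_0^2)^{-1}\ge cR_*$. Since $R(\theta)\le4R_*$ and $R_*\le\Sigma$, the upper bound in (3) follows for simple designs. Conditioning on the design extends it from deterministic designs to all designs.

**Theorem 4.** *In the Bayes model with any design,*

$$R(\theta)\le C\,E(\Sigma^{-1}+H)^{-1}.$$

*If the prior density has compact support and a Lipschitz square root, then both inequalities in (3) hold.*

The Gaussian model (2) also satisfies (3). Given the design and the $U_i$, the best affine estimator has error matrix $(\Sigma^{-1}+H)^{-1}$. The classical van Trees inequality [6] gives the lower bound $(J+H)^{-1}$.

**Convergence rate.** Call $k=(g_1,\dots,g_m)$, with $g_j\in B$ and arbitrary $m$, *admissible* if $E\|\sum\gamma_jg_j\|^2\le1$. Admissibility implies $|k|\le1/2$. By Jensen's inequality, it is preserved when $k$ is multiplied by a symmetric matrix between $0$ and $I$. Write $T_k\theta=T\langle\theta,k\rangle$, and define

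$$\Omega_n^2=\sup_{k\text{ admissible}}E\operatorname{tr}\big(T_k(I+H)^{-1}T_k^*\big).$$

For a simple design define also

$$\omega_n^2=\sup\Big\{\sum_j\|Tg_j\|^2\colon\ k\text{ admissible},\ M_1\le I,\ M_2\le I\Big\}. \tag{22}$$

*Upper bound.* In either experiment, the squared minimax risk is the supremum of the Bayes risks over finitely supported priors. Indeed, the experiment is dominated by a probability measure. The estimators bounded by $\|T\|$ form a weakly compact convex set in the corresponding $L_2$ space, and each risk is convex and lower semicontinuous. So Sion's minimax theorem applies.

The Bayes risk is concave in the prior and invariant under $g\mapsto-g$. It therefore suffices to consider priors with atoms $\pm f_j\in F$ of masses $p_j/2>0$. Put $g_j=\sqrt{p_j}f_j/t_B$, and let $\theta=\pm t_Be_j/\sqrt{p_j}$ on these atoms, where $e_j$ are the coordinate vectors. Then $k$ is admissible by G2), and $\Sigma=t_B^2I$. By (3), the Bayes risk is at most $Ct_B^2\Omega_n^2$.

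*Lower bound.* Let $k$ be admissible, and put

$$\varrho(\theta)=\max\big(\|\langle\theta,k\rangle\|,\ |\theta|/\sqrt m\big),\qquad \chi=\min\big(1,(3-\varrho)_+\big).$$

Conditioning a standard normal vector $\gamma$ on $\langle\gamma,v\rangle$ shows that $\|\langle v,k\rangle\|\le|v|$. So $\chi$ is 1-Lipschitz. Also $E\varrho(\gamma)^2\le2$, whence $E\chi(\gamma)^2\ge1/2$.

Take the prior density proportional to $\chi^2$ times the standard normal density. It has compact support and a Lipschitz square root. Moreover $\Sigma\le2I$, and for unit $v$,

$$v^TJv=E\big(2\partial_v\chi(\gamma)-\chi(\gamma)\langle\gamma,v\rangle\big)^2\big/E\chi(\gamma)^2\le18 .$$

The function $g=\langle\theta,k\rangle/3$ lies in $F$. Applying (3) to $k/3$, we obtain in both experiments

$$R(\theta)\ge E(I+H)^{-1}/18, \tag{23}$$

where $H$ refers to $k$. Thus both squared minimax risks are at least $\Omega_n^2/162$.

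*The extremal problem.* Let the design be simple. Theorem 3 gives $\Omega_n^2\ge c\,\omega_n^2$. Conversely, apply Theorem 1 to the prior just constructed. Since $R_*\le2I$, the function $R_*^{1/2}k/(3C_0)$ is both admissible and hidden. So $\operatorname{tr}(T_kR_*T_k^*)\le9C_0^2\omega_n^2$. Together with (23) and $R(\theta)\le4R_*$, this gives $\Omega_n\le C\omega_n$. The main result is now proved.

**Theorem 5.** *Under G1)–G4), both $r_n$ and $r_n^{\rm Gauss}$ lie between $c\,\Omega_n$ and $Ct_B\Omega_n$. In particular, if $B$ is a Hilbert space, then*

$$c\,r_n^{\rm Gauss}\le r_n\le C\,r_n^{\rm Gauss}.$$

*If the design is deterministic or i.i.d., then $c\,\omega_n\le\Omega_n\le C\omega_n$, and hence*

$$c\,\omega_n\le r_n\le Ct_B\,\omega_n .$$

## 4. The comparison in action — examples

EXAMPLE 1 (periodic ellipsoids). Let the $X_i$ be i.i.d. uniform on the torus $\mathbb T^q$. Let $\varphi_1=1,\varphi_2,\dots$ be the real trigonometric orthonormal basis, with $\varphi_{2l}$ and $\varphi_{2l+1}$ sharing a frequency. Take

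$$\|g\|^2=\sum a_j^2\langle g,\varphi_j\rangle^2,\qquad \|Tg\|^2=\sum t_j^2\langle g,\varphi_j\rangle^2,$$

where $0<a_1\le a_2=a_3\le a_4=a_5\le\dots$, $\sum a_j^{-2}\le1/4$ and $\sup|t_j|/a_j<\infty$. For $n\ge a_1$, let $m$ be the largest integer with $ma_m\le n$, and put $\varepsilon=m/n$. We claim that, with absolute constants,

$$r_n^2\asymp\sup\Big\{\sum t_j^2\lambda_j\colon\ \sum a_j^2\lambda_j\le1,\ \ 0\le\lambda_j\le\varepsilon/n\Big\}. \tag{24}$$

This is the order of the risk in Gaussian white noise of variance $\varepsilon/n$ (cf. [4]).

For the upper bound, let $k$ be feasible in (22). Put $\lambda_j=|\int\varphi_jk|^2$ and $z^2=\sum\lambda_j$. Admissibility gives $\sum a_j^2\lambda_j\le1$. The condition $M_1\le I$ and the Cauchy–Schwarz inequality give $\lambda_j\le n^{-1}\int\varphi_j^2|k|\le2z/n$. As $1/a_{m+1}\le2\varepsilon$, we have $z^2\le2\varepsilon z+4\varepsilon^2$. So $z\le4\varepsilon$ and $\lambda_j\le8\varepsilon/n$.

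For the lower bound, take a finitely supported sequence feasible in (24). Add $\varepsilon/n$ to its first $m$ terms, and then replace the two terms of each frequency by their maximum. Call the result $(\mu_j)$. The function $k=(\sqrt{\mu_j}\,\varphi_j/2)_j$ is admissible, has constant length at least $\varepsilon/2$, and satisfies $M_1\le I$.

Here $d(u(x),u(y))$ is a continuous translation invariant pseudometric. If it is everywhere below 1, then $\nu$ has mass at most 4 and $M_2\le16I$. Otherwise, by connectedness, a ball of radius 1 contains at least $1/(3t)$ disjoint open balls of radius $t\le1$. By (5), each has mass at most $12t$. It follows that $\int L\,\nu(du')\le12$ and $M_2\le48I$. Thus $k/7$ is feasible in (22), and (24) is proved.

In particular, the $L_2$ risk is of order $\varepsilon$, and the risk for $\int G$ is of order $\sqrt{\varepsilon/n}$. For Sobolev smoothness $s>q/2$ we have $\varepsilon\asymp n^{-s/(s+q)}$. With $q=1$ and $s=2$, the two rates are $n^{-2/3}$ and $n^{-5/6}$. For mixed smoothness $s>1/2$, where $a_j\asymp(j/\log^{q-1}(2j))^s$, we have $\varepsilon\asymp(n^{-1}\log^{q-1}n)^{s/(s+1)}$.

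EXAMPLE 2 (the pair constraint is needed). Let the design be i.i.d. uniform on $\{1,\dots,N\}\times\{+,-\}$, where $2\le N\le n^{2/3}$. Put

$$g(j,\pm)=\theta_j\pm\theta_0,\qquad \|g\|^2=8|\theta|^2,\qquad Tg=\theta_0 .$$

The function $k(j,\pm)=(Ne_j\pm\sqrt Ne_0)/(4n)$ is admissible and has $M_1\le I$. Without the constraint on $M_2$, formula (22) would give $\omega_n\ge\sqrt N/(4n)$.

The true risk is smaller. The experiment is invariant under sign changes of the coordinates of $\theta$ and under permutations of $\theta_1,\dots,\theta_N$. By concavity it suffices to consider invariant priors. Mixing with a fixed nondegenerate invariant prior makes $\Sigma$ nonsingular and at most halves the Bayes risk. Then $R_*=\operatorname{diag}(\beta^2,a^2,\dots,a^2)$. With $\sigma^2=a^2+\beta^2$, Theorem 1 in the direction $e_0$ gives

$$n\beta^2/\sigma\le C,\qquad (n\beta)^2\log_+\frac{\sigma}{2\beta}\le CN .$$

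Hence $(n\beta)^2\log_+(cn\beta)\le CN$, and so

$$r_n\le\frac Cn\sqrt{\frac N{\log N}} .$$

This gain is related to the classical $\sqrt{N\log N}$ rate for a location family whose density vanishes linearly at an endpoint [14]. The difference of two uniform errors has such a density. Theorem 5 shows that no further constraints, for triples or larger groups, are needed.

EXAMPLE 3 (Poisson hyperplanes). Let $Q$ be a probability measure on the unit sphere of $\mathbb R^m$ whose support spans $\mathbb R^m$. Let $(u_i,w_i)$ be a Poisson process of intensity $Q(du)\,dw$, $w\in\mathbb R$. The hyperplanes $\langle y,u_i\rangle=w_i$ divide the space into bounded cells. Let $\mathcal Z$ be the cell containing the origin, and let $\operatorname{cov}\mathcal Z$ be the covariance matrix of the uniform law on it. Then, with constants independent of $m$ and $Q$,

$$c\,E\Big(\sum\frac{u_iu_i^T}{w_i^2}\Big)^{-1}\le E\operatorname{cov}\mathcal Z\le C\,E\Big(\sum\frac{u_iu_i^T}{w_i^2}\Big)^{-1}. \tag{25}$$

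To prove this, apply Theorem 4 with $X_i$ i.i.d. of law $Q$, with $k(u)=u/n$, and with a fixed compactly supported prior. As $n\to\infty$, the hyperplanes meeting a ball that contains the support converge in total variation to the Poisson ones. Also, $H$ converges in law to $\frac14\sum u_iu_i^T/w_i^2$. So (3) passes to the experiment in which the cell containing $\theta$ is observed.

By stationarity, the centroid of that cell has error matrix $E\operatorname{cov}\mathcal Z$, whatever the prior. Dilating a smooth prior, so that $J\to0$, gives the lower bound in (25). For the uniform prior on a ball, the posterior covariance equals that of the cell whenever the cell lies inside the ball. Letting the radius grow and applying Fatou's lemma gives the upper bound.
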